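# A Family of Scaling Laws, Indexed by Smoothness, for the Capacity-Achieving Inputs of Curved Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

When a signal from an interval is sent many times through Gaussian noise, the capacity $I$ and the optimal number of symbols $K$ obey $I\sim\frac34\log K$. Abbott and Machta proposed that this exponent is generic among nonsingular models, in any dimension. We prove that it is one member of a continuous family.

Consider $m$ repetitions of a compact $D$-parameter model inside an exponential family whose partition function is everywhere finite. Let the model's Fourier coefficients decay like $e^{-|k|^{1/s}}$, with $s>1$ if the parameter space has no boundary and $s\ge2$ if it has one. Every nonsingular model of this kind needs at least order $m^{Ds/(2s-1)}$ symbols. For almost every one that satisfies an open curvature condition, this order is exact, so that $I=(1-\frac1{2s})\log K+O(1)$. The condition holds almost surely when the family has dimension at least $D(D+3)$. We also treat general decay rates, and find that an arbitrarily slight smooth bending of the interval can move its exponent to any value in $[\frac34,1]$.

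## 1 Introduction

The capacity $I$ of a noisy channel is the largest mutual information between input and output that any input distribution can produce. Statisticians meet the same problem when they choose a prior so as to learn as much as possible from $m$ repetitions of an experiment. The optimal prior is often carried by a finite number $K$ of points, and this number diverges with $m$.

Abbott and Machta [1], following [2], gave a continuum argument for the law

$$I\sim\zeta\log K,\qquad \zeta=3/4 .$$

They derived it for an interval in Gaussian noise. Since nonsingular models become locally Gaussian as $m\to\infty$, they expected it to be universal in one dimension and generic in more. In terms of the Fisher volume $V\asymp m^{D/2}$, it reads $K\asymp V^{4/3}$.

We find that a typical curved model takes its exponent from its smoothness. If its Fourier coefficients decay like $e^{-|k|^{1/s}}$, which is Gevrey regularity of order $s$, then

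$$I=\zeta\log K+O(1),\qquad \zeta=1-\frac1{2s}. \tag{1}$$

This holds for $s>1$ without a boundary, and for $s\geq2$ with one. The following definitions make the statement precise.

**Models.** One trial yields $T\in\mathbb R^N$, with density $e^{\eta\cdot T-\psi(\eta)}$ relative to a fixed measure. We assume that $\psi$ is finite on $\mathbb R^N$ and that $\Sigma=\nabla^2\psi$ is positive definite, and we write $\tau=\nabla\psi$ for the mean. This covers Gaussian noise, Poisson counts and all finite alphabets.

The parameter space $\Theta$ is a compact real-analytic $D$-dimensional submanifold of a torus $\mathbb T^d$, possibly with boundary and corners. We take it to lie in a $D$-dimensional algebraic set, so that trigonometric polynomials of degree $r$ span a space of dimension $O(r^D)$ on it. Intervals, cubes, balls and tori qualify, and by Nash's theorem [17] every closed manifold can be presented in this way.

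A *model* is a smooth map $\eta:\mathbb T^d\to\mathbb R^N$, used for $\theta\in\Theta$. It is *nonsingular* if it embeds $\Theta$. It is *curved* if for each $\theta\in\Theta$ there is a vector $\mathbf n$ such that both functions

$$\theta'\mapsto\mathbf n\cdot\tau(\theta'),\qquad \theta'\mapsto\mathbf n\cdot\Sigma(\theta)\,\eta(\theta')$$

have a critical point at $\theta$ with positive definite Hessian. For a curve in Gaussian noise, this means that the curvature never vanishes.

**Smoothness.** A *decay profile* is a continuous nondecreasing function $\omega\ge0$ such that $\omega(t)/t$ decreases to zero and $\omega(t)/\log t\to\infty$. Put $a_k=e^{-\omega(|k|)}$. A model is of *class* $\omega$ if its Fourier coefficients are $O(a_k)$. "Almost every" refers to the random model

$$\eta=\eta_0+\varepsilon\sum_{k\in\mathbb Z^d}a_k\,(\xi_k\cos k\cdot\theta+\xi_k'\sin k\cdot\theta). \tag{2}$$

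Here $\eta_0$ is any model of class $\omega$, $\varepsilon>0$ is arbitrary, and the $\xi_k,\xi'_k$ are independent and uniform on $[-1,1]^N$.

Finally, define $n=n(m)$ by

$$n^2=m\,\omega(n). \tag{3}$$

Noise damps a ripple of frequency $n$ by roughly $e^{-n^2/m}$, and (3) equates this with the size of the model's own irregularities at that frequency. Below, $K$ is the cardinality of the support of an optimal prior. The bounds apply to every optimal prior, for all sufficiently large $m$, with constants depending on the model.

**Theorem 1.** *Suppose that $\Theta$ has no boundary, or that $\omega(t)=O(\sqrt t)$. Then every nonsingular model of class $\omega$ has $K\geq c\,n^D$.*

**Theorem 2.** *For any $\Theta$ and $\omega$, almost every model (2) that is nonsingular and curved has $K\leq C\,n^D$. If $N\ge D(D+3)$, almost every model (2) is nonsingular and curved.*

For $\omega=t^{1/s}$ we have $n=m^{s/(2s-1)}$. Since $I=\frac D2\log m+O(1)$, the two theorems give (1).

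Section 3 proves the lower bound without a boundary, and the upper bound in general. Section 4 adds boundaries, proves that curvature is typical, and gives examples. Appendix A contains an estimate on formal series. We first recall what is known.

## 2 Prior Work

Smith [3] proved discreteness for the Gaussian channel on an interval. Clarke and Barron [4] found the leading asymptotics of $I$ for smooth models, and showed that Jeffreys prior attains them. Their result does not determine $K$, which depends on much smaller effects.

For an interval of Fisher length $L$, Zhang's analysis [5] suggested $K\asymp L\sqrt{\log L}$. Dytso, Yagli, Poor and Shamai [6] proved $cL\le K\le CL^2$. Wang, Barletta and Dytso [7] raised the lower bound to $cL\sqrt{\log L}$, and Firdaus, Barletta and Dytso [8] raised it to $cL^{4/3}$. Li [9] and Fan, Zou, Gao and Wang [10] established the law of [1] for this channel, including its constant. There is related work on the binomial and Poisson channels [11, 12].

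The counting results above concern scalar channels. The upper bounds in [6, 9, 10] count real zeros using total positivity, a tool that is unavailable for general curved models or for several parameters.

Our lower bound follows the strategy of [7, 8]: the optimal output is very close to that of a smooth prior, and a few atoms cannot imitate such an output. For a curved model the smooth prior has to be constructed, which we do with the analytic symbol calculus of Boutet de Monvel and Krée [13] and Sjöstrand [14]. Our treatment of boundaries adapts the Gaussian weight and commutator estimate of [8], which also appear in [10].

Our upper bound uses the response of the capacity to a change of model. A prior with too many support points makes this response enormous, and averaging over the model shows that this is rare. The averaging is in the spirit of Wegner's estimate for random operators [15].

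## 3 Derivation

Constants $c,C>0$ are independent of $m$ and may change from line to line. Put

$$\lambda=\omega(n),\qquad \rho=\lambda/n,\qquad\text{so that}\qquad m\rho^2=\lambda,\qquad \log m\ll\lambda\ll m .$$

A quantity is *negligible* if it is $O(e^{-c\lambda})$. Multiplying by a power of $m$ preserves this property.

Let $\eta^r$ be the Fourier series of $\eta$ truncated to $|k|\le r$. Since $\omega(t)/t$ decreases,

$$\|\eta-\eta^r\|_{C^2}\le Ce^{-0.9\,\omega(r)},\qquad \|\eta^r\|_{C^2(|\mathrm{Im}\,\theta|\le0.8\,\omega(r)/r)}\le C. \tag{4}$$

### Coarse structure

Let $P_\eta$ be the law of $m$ trials, and let $\bar X$ be their mean. Write $P_\theta=P_{\eta(\theta)}$ and $P_\nu=\int P_\theta\,d\nu$. For a positive measure $\nu$ put

$$F_\nu(\theta)=E_\theta\log\frac{dP_\theta}{dP_\nu}.$$

Optimal priors exist, and any such prior $\mu$ satisfies the usual conditions [3, 18]:

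$$F_\mu\le I\ \text{ on }\Theta,\qquad F_\mu=I\ \text{ on }\operatorname{supp}\mu . \tag{5}$$

At a point $\theta$ we use *standard coordinates* $x=\sqrt m\,\Sigma^{-1/2}(\bar X-\tau)$ and $y=\sqrt m\,\Sigma^{1/2}(\eta'-\eta)$. In these,

$$\frac{dP_{\eta'}}{dP_\theta}=e^{x\cdot y-\Psi(y)},\qquad \Psi(y)=\tfrac12|y|^2+O(|y|^3/\sqrt m),\qquad\nabla^2\Psi\asymp1,$$

for $|y|\le C\sqrt m$. Chernoff's bound gives $P_\theta(|x|>t)\le Ce^{-ct^2}$ for $t\le C\sqrt m$. The superscripts $\parallel$ and $\perp$ denote components tangent and normal to the model.

Call a positive measure *regular* if every ball of radius $m^{-1/2}$ in $\Theta$ has mass at most $C$, and every ball of radius $Cm^{-1/2}$ has mass at least $c$.

**Lemma 3.** *For a nonsingular model with optimal prior $\mu$, the measure $e^I\mu$ is regular. Hence $I=\frac D2\log m+O(1)$.*

*Proof.* Let $\tilde\mu=e^I\mu$ and $Z=\int e^{x\cdot y-\Psi(y)}d\tilde\mu$. By (5), $E_\theta\log Z\ge0$, with equality on the support. At a support point, keeping only $|y|\le1$ gives $0\ge\log\tilde\mu(|y|\le1)-C$. Covering gives the upper bound for all balls.

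At an arbitrary $\theta$, cover the model by unit cubes $Q_i$ in the variable $y$, with centres $y_i$. On each cube, $x\cdot y$ is largest at one of the vertices $y'$. Jensen's inequality and the uniform convexity of $\Psi$ give

$$1\le E_\theta Z^{1/2}\le\sum_i\tilde\mu(Q_i)^{1/2}\sum_{y'}e^{\Psi(y'/2)-\frac12\min_{Q_i}\Psi}\le C\sum_i\tilde\mu(Q_i)^{1/2}e^{-c|y_i|^2}.$$

By the upper bound, the cubes beyond some fixed distance contribute less than $1/2$. So a cube within that distance has mass at least $c$. Counting balls gives $e^I\asymp m^{D/2}$. ∎

The posterior of a regular measure satisfies

$$\Pr(|y|>t\mid x)\le Ce^{-ct^2}\qquad\text{for }t\ge C(1+|x|). \tag{6}$$

Indeed, the numerator in Bayes' rule is at most $Ce^{-ct^2}$, and the denominator is at least $ce^{-C|x|}$.

### A smooth prior

We next correct Jeffreys prior until it satisfies (5) up to a negligible error.

**Proposition 4.** *Take a nonsingular model of class $\omega$, and a compact subset $\Theta'$ of the interior of $\Theta$. There are a prior $\sigma$ with density between $c$ and $C$, and a number $I'=\frac D2\log m+O(1)$, such that $F_\sigma-I'$ is uniformly negligible on $\Theta'$.*

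*Proof.* With $\ell(X,\theta)=\eta(\theta)\cdot X-\psi(\eta(\theta))$,

$$F_\sigma(\theta)=E_\theta\Big[m\ell(\bar X,\theta)-\log\int e^{m\ell(\bar X,\theta')}d\sigma(\theta')\Big], \tag{7}$$

and the bracket is $O(m(1+|\bar X|))$. Changing the model by $\delta$ in supremum norm changes (7) by $O(m^2\delta)$. By (4) we may therefore replace $\eta$ with $\eta^n$. In fixed analytic charts, this is holomorphic with bounded $C^2$ norm within distance $c\rho$ of the real points.

*The formal equation.* Put $h=1/m$. Let $\hat\ell(X)$ be the critical value of $\ell(X,\cdot)$ for $X$ near $\tau(\Theta')$, and let $\mathrm{vol}$ be the Fisher volume for one trial. Define

$$\mathsf Af(\theta)=E_\theta f(\bar X),\qquad \mathsf Bf(X)=(2\pi h)^{-D/2}\int e^{(\ell(X,\theta')-\hat\ell(X))/h}f(\theta')\,d\mathrm{vol}(\theta').$$

For the measure $e^u\,\mathrm{vol}$, formula (7) becomes $\frac D2\log\frac m{2\pi e}-\mathcal F(u)$, where

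$$\mathcal F(u)(\theta)=\mathsf A\Big[\log\mathsf Be^u+\frac{\hat\ell-\ell(\cdot,\theta)}h\Big](\theta)-\frac D2 .$$

For now, regard $\mathsf A$ and $\mathsf B$ as formal power series in $h$, obtained from Taylor's formula and Laplace's method.

The function $\hat\ell-\ell(\cdot,\theta)$ vanishes to second order at $\tau(\theta)$. Its Hessian there is $\partial\eta\,g^{-1}\partial\eta^{\mathsf T}$, where $g=\partial\eta^{\mathsf T}\Sigma\,\partial\eta$, so its leading contribution cancels the term $D/2$. Hence

$$\mathcal F(u)=u+\sum_{j\ge1}h^j\mathcal F_j(u),\qquad \mathcal G(u):=\mathcal F'(u)^{-1}=1+\sum_{j\ge1}h^j\mathcal G_j(u).$$

Each $\mathcal F_j(u)$ is a polynomial in the derivatives of $u$, and each $\mathcal G_j(u)$ is a linear differential operator. The equation $\mathcal F(u)=0$ thus has a unique formal solution $u=\sum_{j\ge1}h^ju_j$. By uniqueness, it is real and independent of the chart.

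Appendix A proves the following bound. Let $\theta$ be a complex point within $c_0\rho$ of the real ones, let $\delta\le c_0\rho$, and let $u,v$ be holomorphic and bounded by $1$ on the ball of radius $\delta$ about $\theta$. Then

$$|\mathcal F_j(u)(\theta)|,\quad|\mathcal G_j(u)v(\theta)|\ \le\ (C_0\,j/\delta^2)^j,\qquad j\ge1. \tag{8}$$

The coefficients of $\mathsf A$ and $\mathsf B$ obey bounds of the same form.

*Growth of the solution.* We claim that

$$|u_j|\le(Cj/\rho^2)^j \tag{9}$$

within $c_0\rho/2$ of the real points. We use Newton's method, which needs only about $\log j$ steps and therefore loses little of the domain.

Fix $j$ and put $t=c\rho^2/j$, $J_i=2^{i+1}$ and $\delta_i^2=8C_0tJ_i$. Start with $U_0=0$ on a ball of radius $c_0\rho$. For $|h|\le t$ define

$$U_{i+1}=U_i-\mathcal G^{[J_i]}(U_i)\,\mathcal F^{[J_i]}(U_i),$$

where $[J]$ means that the series is truncated after $h^J$.

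Suppose that $|U_i|\le1/2$. After shrinking the radius by $\delta_i$, (8) gives $|\mathcal F^{[J_i]}(U_i)-U_i|\le\sum_{l\ge1}8^{-l}=1/7$. After shrinking it by $\delta_i$ again, applying $\mathcal G^{[J_i]}$ changes this function by at most $1/7$. Thus $|U_{i+1}|\le2/7$, and the iteration continues.

Each step doubles the order of accuracy, so the Taylor series of $U_i$ in $h$ agrees with $u$ modulo $h^{2^i}$. Stop when $2^i$ first exceeds $j$. The total loss of radius is at most $C\sqrt{tj}$, which is less than $c_0\rho/2$ if $c$ is small. Cauchy's estimate in $h$ gives $|u_j|\le t^{-j}$, proving (9).

*Truncation.* Now take $J=\lfloor\epsilon\lambda\rfloor$ and $t=c\rho^2/J$. Choose first $c$ and then $\epsilon$ small, so that $1/m\le t/2$. The sum $U=\sum_{j\le J}h^ju_j$ is bounded by $1$ for $|h|\le t$. Let $\sigma$ be proportional to $e^U\mathrm{vol}$ at $h=1/m$, with $U$ set to zero outside a compact interior neighbourhood of $\Theta'$.

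We must compare the true integrals with their truncated series. Let $Y$ be either $\bar X-\tau$ or a centred Gaussian of variance $1/m$. Let $f$ be holomorphic and bounded by $1$ on a ball of radius $2r\asymp\rho$, and let $p$ be its Taylor polynomial, of degree between $J$ and $3J$. Then $|f-p|\le2^{-J}$ for $|Y|\le r$, and $|p|\le2e^{3J|Y|/r}$ elsewhere. For small $\epsilon$, Chernoff's bound shows that

$$E\big[f(Y);\,|Y|\le r\big]-E\,p(Y)\quad\text{is negligible.} \tag{10}$$

Fix $\theta\in\Theta'$ and a real $X$ within $c\rho$ of $\tau(\theta)$. Then $\ell(X,\cdot)$ falls off at least quadratically from its maximum, so only a ball of radius comparable to $\rho$ contributes to $\mathsf Be^U$. In Morse coordinates on this ball, (10) shows that $\mathsf Be^U-\mathsf B^{[J]}e^U$ is negligible.

The event $|\bar X-\tau(\theta)|>c\rho$ contributes negligibly to (7). Also, $\mathsf A^{[J+1]}$ is exact on polynomials of degree $J+1$, and is uniformly bounded on bounded holomorphic functions on a ball of radius $c\rho$. A second use of (10) shows that, up to a negligible error, (7) equals a constant $I'$ minus the value at $h=1/m$ of

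$$\mathsf A^{[J+1]}\Big[\log\mathsf B^{[J]}e^U+\frac{\hat\ell-\ell(\cdot,\theta)}h\Big](\theta)-\frac D2 .$$

This expression is holomorphic and $O(\lambda)$ on $|h|\le t$, and its Taylor coefficients vanish through order $J$. By Schwarz's lemma it is $O(\lambda2^{-J})$ at $h=1/m$. ∎

### Enough atoms

**Lemma 5.** *For a nonsingular model, let $\mu,\sigma$ be positive measures of mass at most $m^C$, with $\sigma$ of density at least $c$. Fix an interior point $\theta_0$ and a radius $r_0>0$. If the total variation of $P_\mu-P_\sigma$ on $\Omega=\{|\bar X-\tau(\theta_0)|\le r_0\}$ is negligible, then $\mu$ has at least $cn^D$ support points.*

*Proof.* A real polynomial $Q(\tau)$ of degree at most $m/2$ has an unbiased estimator $\hat Q$, its U-statistic. If $Q(\tau+\Sigma^{1/2}z)=\sum_jQ_j[z^{\otimes j}]$ with symmetric tensors $Q_j$, Hoeffding's orthogonal decomposition [16] gives

$$E_\theta\hat Q^2=\sum_j\binom mj^{-1}\|Q_j\|^2\le\sum_jj!\Big(\frac2m\Big)^j\|Q_j\|^2=E\Big|Q\Big(\tau+\sqrt{2/m}\;\Sigma^{1/2}W\Big)\Big|^2, \tag{11}$$

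where $W$ is a standard complex Gaussian vector.

We may take $r_0$ small. Choose $\tau_1\in\tau(\Theta)$ within $r_0/4$ of $\tau(\theta_0)$. Put $\Delta=\tau-\tau_1$ and $q=\lfloor\epsilon\lambda\rfloor$, and suppose that fewer than $\binom{q+D}D$ support points have $|\Delta|\le\rho$. Then some nonzero real polynomial $R(\Delta^\parallel/\rho)$ of degree at most $q$ vanishes at all of them. Normalize the absolute values of its coefficients to sum to $1$, and set

$$Q=R(\Delta^\parallel/\rho)^2\,(1-b\,\Delta\cdot\Delta)^{\lfloor m/8\rfloor},\qquad\beta=b\lfloor m/8\rfloor,$$

where $b$ is a small constant. Then $Q\ge0$ on the model.

For complex $z$ we have $|1-b(\Delta+z)\cdot(\Delta+z)|\le1-\frac b2|\Delta|^2+3b|z|^2$. At the same point, $|R|\le e^{q|\Delta+z|/\rho}$. Therefore

$$|Q(\tau+z)|\le\exp\big(C\epsilon^2\lambda-\beta|\Delta|^2/4+4\beta|z|^2\big).$$

If $b$ is small enough, (11) gives $E_\theta\hat Q^2\le C\exp(C\epsilon^2\lambda-\beta|\Delta|^2/2)$.

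Two bounds follow, with a constant $c$ that does not depend on $\epsilon$ once $\epsilon$ is small. First, $\int Q\,d\mu\le e^{-c\lambda}$, because only points with $|\Delta|>\rho$ contribute. Second,

$$\Big|\int Q\,d(\mu-\sigma)\Big|=\Big|\int\hat Q\,d(P_\mu-P_\sigma)\Big|\le e^{-c\lambda}.$$

On $\Omega$, this follows from the hypothesis and Cauchy–Schwarz. Off $\Omega$, for each $\theta$ either $P_\theta(\Omega^c)\le Ce^{-cm}$ or $|\Delta|\ge r_0/4$, and Cauchy–Schwarz applies again.

On the other hand, the coefficient sum of a polynomial of degree $q$ is at most $C^q$ times its $L^2$ norm on the unit ball. Integrating over $|\Delta^\parallel|\le\sqrt\epsilon\,\rho$ near $\tau_1$ gives

$$\int Q\,d\sigma\ge m^{-C}(c\epsilon)^qe^{-C\epsilon\lambda}.$$

For small $\epsilon$ this contradicts the two bounds. So every such ball contains at least $c\lambda^D$ support points. There are $c\rho^{-D}$ disjoint balls, and $\lambda/\rho=n$. ∎

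*Proof of Theorem 1 without a boundary.* Take $\Theta'=\Theta$ in Proposition 4. Since $\mu$ is optimal,

$$\int F_\sigma\,d\sigma\le I=\int F_\sigma\,d\mu-\mathrm{KL}(P_\mu\|P_\sigma).$$

Thus $\mathrm{KL}(P_\mu\|P_\sigma)$ is negligible. Pinsker's inequality and Lemma 5 finish the proof. ∎

### Not too many atoms

We now prove the upper bound in Theorem 2, with a boundary allowed. Let $\mu$ be optimal. The function $F(\eta')=\mathrm{KL}(P_{\eta'}\|P_\mu)$ is defined on all of $\mathbb R^N$. Put

$$G(\theta)=\nabla F(\eta(\theta)),\qquad \|\nu\|=\|dP_\nu/dP_\mu\|_{L^2(P_\mu)},\qquad \mathcal R(\nu)=\sum_ka_k^{5/4}|\hat\nu_k|^2,$$

where $\nu$ is a signed measure and $\hat\nu_k=\int e^{ik\cdot\theta}d\nu$. The vector $G$ is the force with which the prior presses against the model. The next three lemmas say that this force does not vanish, that the output detects every rearrangement of weight on the support, and that it hardly detects high frequencies.

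**Lemma 6.** *For a nonsingular curved model, $|G|\ge c$ at all support points except possibly the finitely many vertices of $\Theta$.*

*Proof.* Fix such a point, and make a linear change so that $\Sigma=1$ there. In standard coordinates let $H(x)=\log\int e^{x\cdot y-\Psi(y)}d\mu$. The derivatives of $H$ are the posterior cumulants of $y$, so by (6) they have polynomial growth, uniformly in $m$. Differentiating $F=\mathrm{KL}(P_{\eta'}\|P_\theta)-E_{\eta'}H$ at $y=0$ gives

$$\nabla_yF=-E[xH],\qquad\nabla_y^2F=1-E[(xx^{\mathsf T}-1)H].$$

Since $x$ is a normalized sum of $m$ independent terms, Taylor expansion in one term gives the cumulant formula

$$E[xH]=E\nabla H+\frac{\psi'''[\,\cdot\,,E\nabla^2H]}{2\sqrt m}+O(1/m).$$

Applying this formula also to $x_iH$ gives $\nabla_y^2F=1-E\nabla^2H+O(m^{-1/2})$.

Let $S_1=E\,\mathrm{Cov}(y^\parallel\mid x)$ and $S_2=E[E(y^\parallel\mid x)^{\otimes2}]$. Because $|y^\perp|\le C|y|^2/\sqrt m$ on the model, $E\nabla^2H=S_1+O(m^{-1/2})$.

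A coordinate line of $\Theta$ passes through our point, and by (5) the function $F$ has a maximum there along this line. In the variable $y$, the line has curvature $O(m^{-1/2})$. The second derivative test therefore gives $\operatorname{tr}S_1\ge1-o(1)$.

Let $\mathbf n$ be the vector in the curvature condition, of unit length, and let $\mathrm{II}$ be the Hessian of $\mathbf n\cdot\eta$. The Hessian of $\mathbf n\cdot\tau$ is then $\mathrm{II}+\psi'''[\mathbf n,\cdot\,]$. By compactness we may take both to be at least $c$. On the model, $\sqrt m\,\mathbf n\cdot y=\frac12\mathrm{II}[y^\parallel,y^\parallel]+O(|y|^3/\sqrt m)$. As $G=\sqrt m\,\nabla_yF$,

$$-\mathbf n\cdot G=\tfrac12\mathrm{II}[S_2]+\tfrac12\big(\mathrm{II}[S_1]+\psi'''[\mathbf n,S_1]\big)+o(1)\ge c .\qquad∎$$

**Lemma 7.** *Almost surely, for all large $m$, every optimal prior $\mu$ and every signed measure $\nu$ on finitely many of its support points satisfy*

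$$\mathcal R(G_i\,\nu)\le Cm^4\|\nu\|^2,\qquad i=1,\dots,N.$$

*Proof.* Let $v$ be a coordinate vector times $\cos k\cdot\theta$ or $\sin k\cdot\theta$. Its coefficient in (2) is uniform on an interval of length $2\varepsilon a_k$.

For any prior $\mu$, take $\nu=f\mu$ with $f$ bounded and of mean zero. The model $\eta+tv$ with prior $\mu+t\nu$ has some output law $P^t$, and its mutual information is

$$\int F(\eta+tv)\,d(\mu+t\nu)-\mathrm{KL}(P^t\|P_\mu).$$

Differentiating (7) shows that $\nabla F$ and $\nabla^2F$ are $O(m^2)$. The derivative of $P^t$ at zero is $P_\nu$ plus a term whose squared norm is at most the Fisher information, $Cm$. So the second derivative of the mutual information at zero is at least

$$2\int v\cdot G\,d\nu-2\|\nu\|^2-C_1m^2, \tag{12}$$

where $C_1$ is deterministic.

Taking $\nu=0$ and maximizing over priors shows that the capacity $I(\eta+tv)$ becomes convex when $C_1m^2t^2/2$ is added. It is also $Cm^2$-Lipschitz. Thus $w_v=\partial_t^2I+C_1m^2$ exists almost surely and is nonnegative. The integral of the second derivative of a convex function is at most its change of slope, so

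$$E\,w_v\le Cm^2/a_k .$$

Since $\sum_ka_k^{1/4}<\infty$, Markov's inequality and the Borel–Cantelli lemma give $\sum_va_k^{5/4}w_v\le m^4$ for all large $m$, almost surely.

If $\mu$ is optimal, the capacity lies above the mutual information of our perturbation and touches it at $t=0$. Hence (12) is a lower bound for $\partial_t^2I$. Optimizing over multiples of $\nu$ gives

$$\Big(\int v\cdot G\,d\nu\Big)^2\le2w_v\|\nu\|^2.$$

If $\nu$ has nonzero mass, apply this to $\nu-\nu(\Theta)\mu$. Both its norm and $|\nu(\Theta)|$ are at most $\|\nu\|$, so the inequality holds with $4w_v+Cm^4$ in place of $2w_v$.

A point mass on the support is a limit of normalized restrictions of $\mu$ to small balls, and both sides pass to this limit. Multiply by $a_k^{5/4}$ and sum over $v$. ∎

**Lemma 8.** *For a nonsingular model of class $\omega$, there are a function $\chi\ge m^{-C}$ on $\Theta$ and a number $n_1=Cn$ with the following property. Put $\lambda_1=\omega(n_1)$. Then every signed measure $\nu$ on $\Theta$ satisfies $\|\chi\nu\|^2\le e^{2\lambda_1}\mathcal R(\nu)$. If $\hat\nu_k=0$ for $|k|<n_1$, then $\|\chi\nu\|^2\le e^{-\lambda_1/4}\mathcal R(\nu)$.*

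*Proof.* The vector $e_{\eta'}=dP_{\eta'}/dP_\mu\in L^2(P_\mu)$ is holomorphic in $\eta'$ on a fixed complex neighbourhood of $\eta(\mathbb T^d)$.

Take the ball of radius $Cm^{-1/2}$ about the point of $\eta(\Theta)$ nearest to $\eta'$, and let $\bar\eta$ be its barycentre under $\mu$. Lemma 3 and Jensen's inequality give $P_\mu\ge cm^{-D/2}P_{\bar\eta}$. Hence

$$\|e_{\eta'}\|^2\le m^Ce^{m[\psi(2\mathrm{Re}\,\eta'-\bar\eta)+\psi(\bar\eta)-2\mathrm{Re}\,\psi(\eta')]}\le m^Ce^{Cm\operatorname{dist}(\eta',\eta(\Theta))^2}. \tag{13}$$

For a large constant $b$, define

$$\chi(\theta)=\int_\Theta\exp\Big(-bm\sum_i\big(1-\cos(\theta_i-\vartheta_i)\big)\Big)\,d\vartheta .$$

This is at least $cm^{-D/2}$ on $\Theta$. For $|t|\le1$ it satisfies

$$|\chi(\theta+it)|\le C\exp\big(Cbm|t|^2-cbm\operatorname{dist}(\theta,\Theta)^2\big).$$

By (13), the vector-valued function $\Phi(\theta)=\chi(\theta)e_{\eta(\theta)}$ has norm at most $m^C$ on the whole torus. So do its Fourier coefficients $\Phi_k$.

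For $|k|\ge n$ we can do better. Replacing $\eta$ with $\eta^{|k|}$ changes $\Phi$ by at most $m^Ca_k^{0.9}$, by (4) and Cauchy's estimate applied to (13) on discs of radius $m^{-1/2}$. Now shift the contour by $-i\varrho k/|k|$, where $\varrho=0.8\,\omega(|k|)/|k|$. This gives

$$\|\Phi_k\|\le m^Ca_k^{0.8}e^{Cm\varrho^2}.$$

By (3), $m\varrho^2\le\omega(|k|)\,n/|k|$. Thus $\|\Phi_k\|\le m^Ca_k^{0.78}$ for $|k|\ge n_1$, if $n_1/n$ is a large constant.

Finally, $\|\chi\nu\|\le\sum_k\|\Phi_k\|\,|\hat\nu_k|$. Both claims follow from Cauchy–Schwarz, because $\sum_k\|\Phi_k\|^2a_k^{-5/4}$ is at most $e^{2\lambda_1}$, while its part with $|k|\ge n_1$ is at most $m^C\sum_{|k|\ge n_1}a_k^{0.31}\le e^{-\lambda_1/4}$. ∎

*Proof of the upper bound in Theorem 2.* By Lemma 6, the support points other than vertices fall into $N$ classes, with $|G_i|\ge c$ on the $i$-th class. Choose any $K'$ points of one class, and identify signed measures on them with $\mathbb R^{K'}$. The quadratic form $\mathcal R$ is positive definite on this space. Lemma 7 gives

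$$\mathcal R(G_i\chi\nu)\le Cm^4\|\chi\nu\|^2 .$$

Take determinants of both sides relative to $\mathcal R$. Multiplication by $G_i\chi$ is diagonal, so the left side gives $\prod(G_i\chi)^2\ge m^{-CK'}$. This step needs no smoothness of $G$ and no separation between the points.

The conditions $\hat\nu_k=0$ for $|k|<n_1$ have rank at most $K_1=Cn^D$. If $K'\ge10K_1$, Lemma 8 and the min–max principle bound the determinant on the right by

$$m^{CK'}\exp\big(2\lambda_1K_1-\tfrac14\lambda_1(K'-K_1)\big)\le m^{CK'}e^{-\lambda_1K'/40}.$$

This is a contradiction for large $m$, since $\lambda_1\gg\log m$. So each class has fewer than $10K_1$ points, and $K\le Cn^D$. ∎

## 4 Extensions

### Boundaries

Near a boundary, the optimal output need not be close to that of a smooth prior. We show that this disturbance is negligible in the interior, provided $\omega(t)=O(\sqrt t)$. By (3), this assumption gives $\lambda^3\le Cm$.

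*Proof of Theorem 1 with a boundary.* Put

$$\Lambda=\lfloor\epsilon\lambda\rfloor,\qquad\kappa=\Lambda^{3/2}/\sqrt m\le C\epsilon^{3/2},$$

where $\epsilon$ will be small. Constants multiplying $\kappa$ below do not depend on $\epsilon$.

Apply Proposition 4 to a compact interior neighbourhood $\Theta'$ of a point $\theta_0$. Multiply $\mu$ by $e^I$ and $\sigma$ by $e^{I'}$, keeping their names. Both measures are now regular, $F_\sigma$ is negligible on $\Theta'$, and $F_\mu\le0$ with equality on the support of $\mu$. Define

$$\nu=\mu-\sigma,\qquad l=\log\frac{dP_\mu}{dP_\sigma},\qquad w(\theta)=e^{-\Lambda|\eta(\theta)-\eta(\theta_0)|^2}.$$

Since $E_\theta l=F_\sigma-F_\mu$,

$$\int l\,dP_{w\nu}=\int wF_\sigma\,d\nu+\int wF_\mu\,d\sigma\le Ce^{-c\lambda}. \tag{14}$$

Write $r_{\nu'}=dP_{\nu'}/dP_\sigma$ for any signed measure $\nu'$, and put $w_z=w/w(z)-1$. Since $P_\sigma=\int P_z\,d\sigma(z)$, the left side of (14) equals

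$$\int w(z)\,E_z\big[l\,(r_\nu+r_{w_z\nu})\big]\,d\sigma(z). \tag{15}$$

In standard coordinates at $z$, let $\mathcal B_z=\{|x|\le4\sqrt{N\Lambda}\}$ and $\|f\|_z^2=E_z[f^2;\mathcal B_z]$.

We may restrict (15) to $z\in\Theta'$ and to $\mathcal B_z$, at negligible cost. To see this, note that by Fubini the discarded part is at most $\int w(\theta)E_\theta[\,|l|\,p\,]\,d|\nu|(\theta)$, where $p$ is the $\sigma$-posterior probability that $z$ is discarded. For $\theta$ in a small fixed neighbourhood of $\theta_0$, the expectation is negligible by (6) and the bound $|l|\le Cm(1+|\bar X|)$. Elsewhere $w$ is negligible.

We will prove, uniformly for $z\in\Theta'$, that

$$\frac{dP_\mu}{dP_\sigma}\asymp1\ \text{ on }\mathcal B_z,\qquad\|r_{w_z\nu}\|_z\le C\kappa\|r_\nu\|_z+Ce^{-c\lambda}. \tag{16}$$

Assume this for the moment. Then $l=\log(1+r_\nu)$ is comparable to $r_\nu$ on $\mathcal B_z$, and has the same sign. For small $\epsilon$, equations (14)–(16) show that $\int_{\Theta'}w(z)\|r_\nu\|_z^2\,d\sigma$ is negligible.

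The total variation in Lemma 5 is $\int E_z[\,|r_\nu|;\Omega]\,d\sigma(z)$. As before, we may restrict it to $\mathcal B_z$. Then only points $z$ within $Cr_0$ of $\theta_0$ contribute, and for these $w(z)\ge e^{-Cr_0^2\Lambda}$. If $r_0$ is small, Cauchy–Schwarz makes the total variation negligible, and Lemma 5 gives the theorem. It remains to prove (16).

*Reduction to entire functions.* On $\mathcal B_z$, points with $|y|>C_2\sqrt\Lambda$ contribute negligibly to all the likelihood ratios with respect to $P_z$, if $C_2$ is large. This stays true with the factor $|w_z|\le e^{C\Lambda}$ included.

On the remaining cap we have $|y^\perp|\le1$, $x^\perp\cdot y^\perp=O(\kappa)$ and $\Psi(y)=|y|^2/2+O(\kappa)$. Regularity then gives

$$\frac{dP_\mu}{dP_z}\asymp\frac{dP_\sigma}{dP_z}\asymp e^{|x^\parallel|^2/2}\qquad\text{on }\mathcal B_z,$$

which proves the first part of (16). In the second part, it allows us to replace $r_{\nu'}$, for $\nu'=\nu$ and $\nu'=w_z\nu$, with

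$$f_{\nu'}=\int_{\mathrm{cap}}k_y\,d\nu',\qquad k_y(x)=e^{x\cdot y-\Psi(y)-|x^\parallel|^2/2}.$$

*The estimate in the Gaussian norm.* Let $\gamma$ be standard Gaussian measure, and let $f_j$ be the Hermite component of degree $j$ of a function $f$. The Bargmann transform $\xi\mapsto E_\gamma k_y(\xi+\cdot)$ is a bounded multiple of

$$\exp\big(-\tfrac14(\xi^\parallel-y^\parallel)\cdot(\xi^\parallel-y^\parallel)+\xi^\perp\cdot y^\perp\big),$$

and so has modulus at most $Ce^{|\xi|^2/4+|\xi|}$. Its mean square at $\xi=\sqrt{3/2}\,W$ is therefore bounded. This mean square equals $\sum_j(3/2)^j\|(k_y)_j\|_\gamma^2$. Thus both of our functions satisfy

$$\|f_j\|_\gamma\le m^Ce^{-cj}. \tag{17}$$

Let $X_i=\partial_i+x_i$ in tangent directions and $X_i=\partial_i$ in normal directions. Then $X_ik_y=y_ik_y$, and $X_i$ has norm at most $3\sqrt{j+1}$ on polynomials of degree $j$.

Expand $w_z=\sum_{\alpha\ne0}c_\alpha y^\alpha$, so that $f_{w_z\nu}=\sum c_\alpha X^\alpha f_\nu$. For every $t>0$, the explicit form of $w$ gives

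$$\sum_{|\alpha|=i}|c_\alpha|\le t^{-i}\exp\big(C\Lambda t/\sqrt m+C\Lambda t^2/m\big).$$

Take $t=\sqrt{i+j}/\kappa$. The norm of $\sum c_\alpha X^\alpha$ on polynomials of degree $j$ is then at most

$$\sum_{i\ge1}(3\kappa)^ie^{C+C(i+j)/\Lambda}\le C\kappa\,e^{Cj/\Lambda}.$$

Splitting $f_\nu$ at degree $\Lambda$ and using (17), we obtain $\|f_{w_z\nu}\|_\gamma\le C\kappa\|f_\nu\|_\gamma+Ce^{-c\lambda}$.

*Comparison of the norms.* It now suffices to show that $\|f\|_z\asymp\|f\|_\gamma$, up to negligible terms, whenever (17) holds.

For a polynomial $p$ of degree at most $2\Lambda$,

$$E_zp^2=E_\gamma\big[e^{\Psi(\partial)-\partial\cdot\partial/2}p^2\big],\qquad E_\gamma|\partial^\alpha p^2|\le(8\Lambda)^{|\alpha|/2}\|p\|_\gamma^2 .$$

The Taylor coefficients of $\Psi$ of degree $j\ge3$ have total size at most $m(C/\sqrt m)^j$. Expanding the exponential gives $E_zp^2=(1+O(\kappa))\|p\|_\gamma^2$.

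Now let $p=\sum_{j\le\Lambda}f_j$. We have $\|x_i^\Lambda p\|_\gamma^2\le(8\Lambda)^\Lambda\|p\|_\gamma^2$, and outside $\mathcal B_z$ some $x_i^2$ exceeds $16\Lambda$. Hence $E_z[p^2;\mathcal B_z^c]\le C2^{-\Lambda}\|p\|_\gamma^2$, and so $\|p\|_z\asymp\|p\|_\gamma$.

The remainder $f-p$ is negligible in $L^2(\gamma)$ by (17). Since normalized Hermite functions are uniformly bounded, also $|f-p|\le Ce^{-c\lambda}e^{|x|^2/4}$. On $\mathcal B_z$,

$$e^{|x|^2/2}\le C\int_{|y|\le C_2\sqrt\Lambda}e^{x\cdot y-\Psi(y)}\,dy,$$

with the integral taken in $\mathbb R^N$. Each integrand has mean $1$ under $P_z$, so $\|f-p\|_z$ is negligible too. This proves (16). ∎

### Curvature is typical

*Proof of the last statement of Theorem 2.* Suppose that an immersed model fails the curvature condition at $\theta$. The pairs of Hessians given by normal vectors form a linear space, which misses the open cone of positive definite pairs. By separation, there are positive semidefinite $S_1,S_2$ with $\operatorname{tr}(S_1+S_2)=1$ such that

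$$\partial^2\tau[S_1]+\Sigma\,\partial^2\eta[S_2]\in\operatorname{range}\partial\tau .$$

The left side is $\Sigma\,\partial^2\eta[S_1+S_2]$ plus terms that involve only $\eta$, $\partial\eta$ and $S_1$. For each pair $(S_1,S_2)$, this imposes $N-D$ independent conditions on the second derivatives. The point $\theta$ and the pair together range over a set of dimension $D+D(D+1)-1$, which is less than $N-D$.

Likewise, failure of injectivity or of immersion imposes $N$ conditions, with at most $2D$ free parameters.

Finitely many coefficients in (2) suffice to vary freely the 2-jet at any point, and the difference between the values at any two points. Condition on all the other coefficients. The dimension counts show that the exceptional values of these finitely many coefficients have measure zero. ∎

### Bending the interval

Take Gaussian noise in the plane, with $\Theta=[-1,1]$ and $\eta_0=(\sin\theta,\alpha\cos\theta)$. For $\alpha=0$ this is the channel of [1], and $K\asymp L^{4/3}$ by [9, 10], where $L\asymp\sqrt m$.

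For any $\alpha\ne0$ and sufficiently small $\varepsilon$, every realization of (2) is nonsingular and curved. The two theorems then give the following, almost surely. The last two rows use the whole circle for $\Theta$.

| $\Theta$ | $\omega(t)$ | Order of $K$ | $\zeta$ |
|---|---|---|---|
| interval | $\sqrt t$ | $L^{4/3}$ | $3/4$ |
| interval | $t^{1/s}$, $s>2$ | $L^{2s/(2s-1)}$ | $1-\frac1{2s}$ |
| interval | $\log^2(e^2+t)$ | $L\log L$ | $1$ |
| circle | $t^{1/s}$, $s>1$ | $L^{2s/(2s-1)}$ | $1-\frac1{2s}$ |
| circle | $t/\log(e+t)$ | $L^2/\log L$ | $1/2$ |

Letting $\alpha$ and $\varepsilon$ tend to zero, we see that every $C^\infty$ neighbourhood of the straight interval contains models with every exponent in $[3/4,1]$. The same table holds near a small circle, or an arc of one, in any of our families with $N=2$, such as a three-sided die.

## 5 Conclusion

Every nonsingular model treated here has the same Gaussian local limit, yet the exponents fill the interval $[1/2,1]$. The number of symbols depends on effects smaller than every power of $1/m$, which that limit does not retain. Where both theorems apply, it is fixed by the balance $n^2=m\,\omega(n)$, whatever the dimension and the exponential family.

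The bound $K\ge cV^{4/3}$ has a sharp range of validity on the Gevrey scale. It holds for every nonsingular model of order $2$, and for each $s>2$ it fails for almost every nonsingular curved model of order $s$.

Three questions remain open here. Our upper bound is almost sure, so it does not decide any individually specified model. We have found orders of growth, but not constants. And for models with a boundary that are smoother than order $2$, our bounds $cV^{4/3}\le K\le Cn^D$ do not meet. The known result for the straight interval suggests that the lower one is correct when $D=1$.

## A Bounds on the Formal Series

This appendix proves (8). The inversion argument is that of [13, 14]. We include it to make clear that the constants are uniform.

**Rescaling.** Centre $\theta$, $\eta$ and $X$ at the given complex point, and divide each by $\delta$. Subtract from $\psi$ its affine part there, and divide it by $\delta^2$. The expressions for $\mathsf A$, $\mathsf B$ and $\mathcal F$ keep their form, with $h$ replaced by $h/\delta^2$.

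By (4), the rescaled $\eta$ and $\psi$ are uniformly bounded holomorphic functions on fixed balls. Since $\rho\to0$, the matrices $\Sigma$ and $g$ have uniformly bounded inverses. It therefore suffices to treat $\delta=1$, with constants depending only on these bounds.

**Symbols.** A *symbol* is a formal series $\sum h^jf_j$ of holomorphic functions on a ball, with $|f_j|\le C^{j+1}j!$. Products of symbols are symbols. So are reciprocals and logarithms, when $f_0$ is bounded away from zero.

We use analytic stationary phase [14, §2] in the following form. Let $\phi(p,z)$ be holomorphic and bounded, with a nondegenerate critical point in $z$ and critical value $\phi_c(p)$, and let $f$ be a symbol. Then the formal expansion of

$$h^{-\dim z/2}\int e^{-\phi/h}f\,dz$$

is $e^{-\phi_c/h}$ times a symbol on a smaller ball. The new radius and constant depend only on the original radius and on the bounds for $\phi$, its inverse Hessian and $f$. This follows from the holomorphic Morse lemma and Cauchy's estimate for the terms $\Delta^jf/(2^jj!)$. Such formal integrals obey the usual rules for changing variables and for iterated integration.

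The operator $\mathsf B$ has this form. So does $\mathsf A$:

$$\mathsf Af=\mathrm{const}\cdot h^{-N}\iint e^{[\psi(\eta+\beta)-\psi(\eta)-\beta\cdot X]/h}f(X)\,d\beta\,dX .$$

To check this, write $\psi(\eta+\beta)-\psi(\eta)=\beta\cdot k(\beta)$ and substitute $X=k(\beta)+X'$. The expansion becomes $e^{h\partial_\beta\cdot\partial_{X'}}f(k(\beta)+X')$ at $\beta=X'=0$. For $f=e^{b\cdot X}$ this equals $e^{b\cdot k(hb)}=E_\theta e^{b\cdot\bar X}$. So the expansion is exact on polynomials, and stops at $h^j$ on those of degree $j$.

It follows that $\mathcal F(u)$ is a symbol. This proves the first bound in (8), and the bounds for $\mathsf A$ and $\mathsf B$.

**The inverse.** The linearization of $\mathcal F$ is

$$\mathcal Lv=\mathsf A\big[\mathsf B(e^uv)/\mathsf Be^u\big].$$

Integrate out $\beta$ and $X$. The critical point is nondegenerate: after $\beta$ is eliminated, the Hessian in $X$ at $\theta'=\theta$ is $\Sigma^{-1}(1+\Pi)$, where $\Pi=\Sigma\,\partial\eta\,g^{-1}\partial\eta^{\mathsf T}$ is a projection. We obtain

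$$\mathcal Lv(\theta)=h^{-D/2}\int e^{-S(\theta,\theta')/h}f(\theta,\theta';h)\,v(\theta')\,d\theta',$$

where $f$ is a symbol and $S=\frac14g[\theta-\theta',\theta-\theta']+O(|\theta-\theta'|^3)$. Define a second formal operator,

$$\mathcal Mv(\theta)=h^{-D/2}\int e^{S(\vartheta,\theta)/h}v(\vartheta)\,d\vartheta,$$

and divide it by its leading coefficient.

The phase of $\mathcal M\mathcal L$ can be written as

$$S(\vartheta,\theta')-S(\vartheta,\theta)=(\theta'-\theta)\cdot\xi(\vartheta,\theta,\theta').$$

On the diagonal, $\xi=0$ and $\partial_\vartheta\xi=-g/2$. We may therefore use $\xi$ in place of $\vartheta$ as a variable of integration. For some symbol $\tilde f$, this gives

$$\mathcal M\mathcal Lv(\theta)=e^{h\partial_\xi\cdot\partial_{\theta'}}\big[\tilde f\,v(\theta')\big]\Big|_{\xi=0,\ \theta'=\theta}=v+\sum_{j\ge1}h^j\mathcal P_jv .$$

Each $\mathcal P_j$ has order at most $j$, whereas the coefficients of $\mathcal L$ have order $2j$. In supremum norms on small concentric balls, Cauchy's estimate gives

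$$\|\mathcal P_jv\|_{r-e}\le(Cj/e)^j\|v\|_r,\qquad 0<e<r .$$

The coefficient of $h^j$ in $(\mathcal M\mathcal L)^{-1}$ is a signed sum of $2^{j-1}$ products $\mathcal P_{j_1}\cdots\mathcal P_{j_l}$ with $\sum j_i=j$. Allow the $i$-th factor a loss of radius $ej_i/j$. Each product then has norm at most $(Cj/e)^j$.

Thus $\mathcal G(u)v=(\mathcal M\mathcal L)^{-1}\mathcal Mv$ is a symbol with uniform constants. Undoing the rescaling gives (8). ∎

## References

1. M. C. Abbott and B. B. Machta, *A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit*, J. Stat. Phys. **176** (2019) 214–227, arXiv:1710.09351.
2. H. H. Mattingly, M. K. Transtrum, M. C. Abbott and B. B. Machta, *Maximizing the information learned from finite data selects a simple model*, PNAS **115** (2018) 1760–1765.
3. J. G. Smith, *The information capacity of amplitude- and variance-constrained scalar Gaussian channels*, Inform. Control **18** (1971) 203–219.
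4. B. S. Clarke and A. R. Barron, *Jeffreys' prior is asymptotically least favorable under entropy risk*, J. Statist. Plann. Inference **41** (1994) 37–60.
5. Z. Zhang, *Discrete noninformative priors*, Ph.D. thesis, Yale University (1994).
6. A. Dytso, S. Yagli, H. V. Poor and S. Shamai, *The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points*, IEEE Trans. Inf. Theory **66** (2020) 2006–2022.
7. H. Wang, L. Barletta and A. Dytso, *An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel*, arXiv:2512.22691.
8. I M. T. H. Firdaus, L. Barletta and A. Dytso, *An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel*, arXiv:2612.01667.
9. L. Li, *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow*, arXiv:2612.10235.
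10. L. Fan, J. Zou, J. Gao and J. Wang, *Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel*, arXiv:2612.08808.
11. M. Baniasadi, A. Favano, L. Barletta and A. Dytso, *An improved lower bound on support size of capacity-achieving inputs for the binomial channel*, arXiv:2605.12472.
12. *Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel*, arXiv:2612.15358.
13. L. Boutet de Monvel and P. Krée, *Pseudo-differential operators and Gevrey classes*, Ann. Inst. Fourier **17** (1967) 295–323.
14. J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque **95** (1982).
15. F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B **44** (1981) 9–15.
16. W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist. **19** (1948) 293–325.
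17. J. Nash, *Real algebraic manifolds*, Ann. of Math. **56** (1952) 405–421.
18. J. H. B. Kemperman, *On the Shannon capacity of an arbitrary channel*, Indag. Math. **36** (1974) 101–115.
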